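# Local Polynomial Variance-Function Estimation When the Estimates Drive the Data

Claude

*Autonomous unpublished manuscript*

In the Monte Carlo pdf method for turbulence, the conditional mean and variance of velocity are estimated from simulated particles, and the estimates then move those same particles. We derive the limiting distribution of local polynomial estimators inside this loop. The setting is a continuous-time Langevin model on a periodic domain, with smooth, bounded, nondegenerate coefficients, a smooth initial density with Gaussian tails, and a smooth kernel. Drift and diffusion may both depend on the estimated mean and variance functions, and on their estimated derivatives at a fixed point. For derivatives of order at least as high as any that is fed back, the estimators are asymptotically normal with the same variance as for independent data. The bias has the usual order, but its constant solves a Volterra equation. The admissible deterministic bandwidths include those of the usual optimal order in dimensions up to five. Without point feedback, and with a high enough degree and suitable undersmoothing, particle averages are root-$n$ asymptotically normal, with a variance that does not depend on the smoother.

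KEY WORDS: Bandwidth; Conditional McKean–Vlasov equation; Derivative estimation; Heteroscedasticity; Particle method; Turbulence.

---

Regression theory usually assumes that fitting a curve does not alter the data. This fails in the pdf method of Pope (1985). Each particle there has a position and a velocity, and its acceleration depends on the mean and variance of velocity at its position. Both functions must be estimated from the particles as the simulation runs, so every estimation error enters all later data.

This application was one motive for the variance-function estimator of Ruppert, Wand, Holst, and Hössjer (1997), hereafter RWHH. Their collaborators needed the second derivative of the variance function at one point, to be passed back to the simulation. RWHH tested the estimator on independent observations, and the engineers expected the findings to carry over to a real simulation. Neither the theory nor the experiment of that article addresses this expectation.

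There is reason for doubt. A smoother with bandwidth $h$ reacts to particle displacements of size $h$, so the usual stability bounds grow exponentially in a power of $1/h$. Moreover, the estimated variance multiplies the noise, so the particle paths are in general singular with respect to those of the exact model.

In this article we settle the question for smooth periodic models. The expectation is correct for the rate of convergence and for the asymptotic variance. It is in general incorrect for the bias constant, for which we give the right formula. The reason is that sampling errors decorrelate rapidly in time and average out, whereas smoothing bias persists and accumulates.

Section 1 describes the model and the estimators. Section 2 states the results and their limitations, and Section 3 gives two examples. Proofs are in the Appendix.

## 1. FORMULATION

### 1.1 A General Class of Langevin Models

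Let $Z_t=(X_t,U_t)$ be the position and velocity of a particle in $\mathbb T^d\times\mathbb R^d$, where $\mathbb T^d$ is the unit torus. Write $f_t(x,u)$ for the density of $Z_t$ and $\rho_t(x)$ for that of $X_t$, and put

$$m_t(x)=E(U_t\mid X_t=x),\qquad v_t(x)=\operatorname{cov}(U_t\mid X_t=x),\qquad \theta_t=(m_t,v_t).$$

Fix a point $x_0$ and an integer $q\ge0$, and let $\vartheta_t=\{\partial^\nu\theta_t(x_0)\}_{|\nu|\le q}$. The model is

$$dX_t=U_t\,dt,\qquad dU_t=\{a_t(X_t)+\Lambda_t(X_t)U_t\}\,dt+\{2b_t(X_t)\}^{1/2}dW_t. \tag{1}$$

The vector $a$, matrix $\Lambda$, and scalar $b$ are given by a known *closure* $\mathcal C$:

$$c_t(x)=(a_t,\Lambda_t,b_t)(x)=\mathcal C\{x,\theta_t(x),\vartheta_t\}. \tag{2}$$

We call dependence on $\vartheta$ *point feedback*. The closure may ignore any of its arguments, so $q$ can always be increased. We assume the following throughout.

**Condition 1.** $\mathcal C$ and its derivatives of all orders are bounded, and its component $b$ is at least $b_0>0$.

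**Condition 2.** For some positive constants, $f_0\ge C^{-1}e^{-C|u|^2}$ and $|\partial^\alpha f_0|\le C_\alpha e^{-|u|^2/C}$ for every $\alpha$.

### 1.2 Local Polynomial Estimation Inside the Simulation

Let $K$ be an infinitely differentiable probability density with compact support. It need not be symmetric. Fix a degree $p\ge q$, let $\pi(y)=(y^\nu)_{|\nu|\le p}$, and put

$$H_x(y)=h^{-d}K\Big(\frac{y-x}h\Big)\pi\Big(\frac{y-x}h\Big),\qquad \hat G(x)=\frac1n\sum_{i=1}^nH_x(X_i)\,\pi\Big(\frac{X_i-x}h\Big)'.$$

With $\mathbf e_\nu$ a coordinate vector, the local polynomial estimate of a $\nu$th derivative from responses $Y_i$ is

$$\hat S^\nu[Y](x)=\nu!\,h^{-|\nu|}\mathbf e_\nu'\hat G(x)^{-1}\frac1n\sum_iH_x(X_i)Y_i .$$

Vector and matrix responses are smoothed entry by entry. Following equation (3) of RWHH, define

$$\hat m^\nu=\hat S^\nu[U],\qquad R_i=U_i-\hat m^0(X_i),\qquad \hat v^\nu=\hat S^\nu[RR'/(1+\Delta)],\qquad \hat\theta^\nu=(\hat m^\nu,\hat v^\nu).$$

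Here $\Delta_i=(S_1S_1'-2S_1)_{ii}$ is their degrees-of-freedom correction, and $S_1$ is the smoother matrix of $\hat m^0$.

The simulation starts from $n$ independent draws from $f_0$. Each particle $Z_i=(X_i,U_i)$ follows (1) with its own independent Brownian motion $W_i$, but with $c_t$ replaced by

$$\hat c_t(x)=\mathcal C\big[x,\hat\theta^0_t(x),\{\hat\theta^\nu_t(x_0)\}_{|\nu|\le q}\big], \tag{3}$$

computed from the current particles. This system has a unique solution for as long as the estimates are defined, that is, while every $\hat G(x)$ is nonsingular and every $1+\Delta_i$ is positive.

### 1.3 Other Work on Estimation With Feedback

Fan and Yao (1998) treated residual-based variance estimation for stationary dependent data, but the dependence there is not produced by the estimator. Xu and Pope (1999) studied the errors of the pdf method numerically.

Bossy, Jabir, and Talay (2011) proved well-posedness and convergence of a particle method for Langevin models with a conditional expectation in the drift. They let the number of particles grow first and the bandwidth shrink afterward. Arnese (2025) obtained convergence rates for a conditional McKean–Vlasov equation whose drift is estimated by the Nadaraya–Watson method. In neither work is the diffusion coefficient estimated.

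More is known when the quantity fed back is a density estimate. Oelschläger (1987) proved a fluctuation theorem. Jourdain and Méléard (1998) allowed the estimate to enter the diffusion coefficient, with a logarithmically decreasing bandwidth. Our proofs start from a semigroup representation of the kind used for drift interactions by Olivera, Richard, and Tomašević (2023) and Hao, Jabir, Menozzi, Röckner, and Zhang (2024).

We know of no earlier limiting distribution for a regression estimator that drives the diffusion coefficient of its own data, or for one whose derivatives are fed back.

## 2. THEORY

### 2.1 The Exact Model

The functions to be estimated are defined implicitly by (1) and (2), so their existence and smoothness need proof.

**Theorem 1.** *Under Conditions 1 and 2, for every $T<\infty$ the model (1)–(2) has a solution on $[0,T]$ for which $\rho_t(x)$ is bounded away from $0$, and $\rho_t$, $\theta_t$, and all their $x$-derivatives are bounded and Lipschitz in $t$.*

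From now on $f,\rho,\theta$, and $c$ refer to this solution.

### 2.2 Asymptotics for the Estimators Under Feedback

Let $N_p=\int\pi\pi'K$, and let $K_\nu=\nu!\,\mathbf e_\nu'N_p^{-1}\pi K$ be the usual equivalent kernel. The bias constant for independent data is

$$B^\nu_t(x)=\sum_{|\alpha|=p+1}\frac{\partial^\alpha\theta_t(x)}{\alpha!}\int y^\alpha K_\nu(y)\,dy .$$

The errors in the two regressions are

$$\xi_t(x,u)=\big(u-m_t(x),\ \{u-m_t(x)\}\{u-m_t(x)\}'-v_t(x)\big).$$

We also need the response of the model to errors in the estimates. Define the vector of operators $D$ by $c\cdot D\varphi=(a+\Lambda u)\cdot\nabla_u\varphi+b\Delta_u\varphi$. The generator of (1) is then $L_t=u\cdot\nabla_x+c_t\cdot D$. A star denotes the adjoint with respect to Lebesgue measure. To first order, errors $e_t=(e_t^\nu)_{|\nu|\le q}$ change the coefficients by

$$\dot{\mathcal C}_te_t(x)=\partial_\theta\mathcal C\;e_t^0(x)+\partial_\vartheta\mathcal C\;\{e^\nu_t(x_0)\}_\nu ,$$

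with the derivatives of $\mathcal C$ evaluated as in (2). The resulting first-order change in $\theta_t$ is

$$(\mathcal Ae)_t=\rho_t^{-1}\int\xi_t\,\dot f_t\,du,\qquad\text{where }\ \partial_t\dot f_t=L_t^*\dot f_t+D^*\{(\dot{\mathcal C}_te_t)f_t\},\quad \dot f_0=0 .$$

Let $\Gamma$ be the unique solution of the linear Volterra equation

$$\Gamma^\nu_t=B^\nu_t\,1\{|\nu|=q\}+\partial^\nu(\mathcal A\Gamma)_t,\qquad|\nu|\le q. \tag{4}$$

**Theorem 2.** *Assume Conditions 1 and 2, let $K$ and $p\ge q$ be as in Section 1.2, and fix $T<\infty$. Let $h\asymp n^{-\gamma}$ be deterministic, with*

$$0<\gamma<\frac1{2q+4d/3}. \tag{5}$$

*(a) For all $\epsilon,M>0$ and all large $n$, with probability at least $1-n^{-M}$ the simulation is defined on $[0,T]$ and*

$$\max_{|\nu|\le q}\ \sup_{t\le T,\,x}|\hat\theta_t^\nu(x)-\partial^\nu\theta_t(x)|\le n^\epsilon\{h^{p+1-q}+(nh^{d+2q})^{-1/2}\}.$$

*(b) For fixed $t\in(0,T]$, $x\in\mathbb T^d$, and $|\nu|=q$,*

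$$\hat\theta_t^\nu(x)-\partial^\nu\theta_t(x)=h^{p+1-q}\{\Gamma_t^\nu(x)+o_P(1)\}+(nh^{d+2q})^{-1/2}V_n,$$

*where $V_n$ converges in distribution to the centered normal law with covariance*

$$\Big(\int K_\nu^2\Big)\frac{\operatorname{cov}\{\xi_t(Z_t)\mid X_t=x\}}{\rho_t(x)}. \tag{6}$$

**Remark 1.** Formula (6) is the covariance for $n$ independent observations from $f_t$. For $d=1$ and $q=0$, its entry for $v$ is the variance in theorem 2 of RWHH. Thus, the asymptotic variance is increased neither by estimating the mean nor by feedback. The feedback need not be weak, the time need not be short, and $x=x_0$ is allowed.

**Remark 2.** The second term in (4) is the bias accumulated through the dynamics. Section 3.1 shows that it can be nonzero. If $q\ge1$ and there is no point feedback, however, then $\Gamma^0=0$ and hence $\Gamma^\nu=B^\nu$ for $|\nu|=q$. Derivative estimates then have the same leading bias as for independent data.

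**Remark 3.** Even for independent data, the variance tends to $0$ only if $\gamma<1/(2q+d)$. The extra $d/3$ in (5) arises because the proof counts particles in cells of side $h$ in position and $h^{1/3}$ in velocity. We do not know whether it is necessary.

### 2.3 Root-$n$ Accuracy of the Simulation

Although the coefficients are estimated at a nonparametric rate, averages over the particles can converge at the parametric rate.

**Theorem 3.** *In the setting of Theorem 2, suppose that there is no point feedback, that $q=0$, and that*

$$\frac1{2(p+1)}<\gamma<\frac3{7d}. \tag{7}$$

*Fix $t\le T$ and a smooth $\varphi(x,u)$ whose derivatives of each order, including order $0$, grow at most polynomially. Then*

$$n^{1/2}\Big\{\frac1n\sum_i\varphi(Z_{i,t})-E\varphi(Z_t)\Big\}\ \Rightarrow\ N\Big(0,\ \operatorname{var}\Big\{\varphi(Z_t)+\int_0^t\psi_s(X_s)\cdot\xi_s(Z_s)\,ds\Big\}\Big).$$

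*Here $Z$ follows the exact model, and $\psi$ is the solution of the linear system*

$$\begin{aligned}\psi_s(x)&=(\partial_\theta\mathcal C)'E\{DF_s(Z_s)\mid X_s=x\},\\ F_s(z)&=E\Big\{\varphi(Z_t)+\int_s^t\psi_{s'}(X_{s'})\cdot\xi_{s'}(Z_{s'})\,ds'\ \Big|\ Z_s=z\Big\}.\end{aligned} \tag{8}$$

**Remark 4.** The limit does not involve $K$, $p$, or $h$. The range (7) is nonempty for local linear fits when $d=1$, and for local cubic fits when $d\le3$.

### 2.4 Bandwidth Choice

The two terms in Theorem 2(b) balance at $\gamma=1/(2p+2+d)$. This value satisfies (5) exactly when $p+1-q>d/6$, and therefore always when $d\le5$.

Consider an entry of $\hat\theta^\nu_t(x)$ for which $B$ and $\Gamma$ are both nonzero. The bandwidth minimizing the mean square of its limiting distribution is the independent-data optimum multiplied by $|B/\Gamma|^{2/(2p+2+d)}$. A study with independent data therefore gives the right order for $h$, but it can give the wrong constant.

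### 2.5 Scope of the Results

Closures used in practice must be cut off smoothly outside a compact range to meet Condition 1. The theorems then concern the cut-off model, which agrees with the original while the solution stays in that range.

We do not treat time discretization, data-based bandwidths, or closures that use derivatives of $\theta$ at every point, such as a self-consistent pressure gradient. Nor do we treat physical walls. In the application of RWHH, $x_0$ lies on a wall at which $v$ vanishes. Our results cover the feedback in that problem but not this degeneracy.

## 3. EXAMPLES

### 3.1 The Simplified Langevin Model

Take $d=1$. With dissipation rate $\mathcal E$ and no pressure term, the simplified Langevin model (Pope 2000) is

$$dU=-\Big(\frac12+\frac{3C_0}4\Big)\frac{2\mathcal E}{v}(U-m)\,dt+(C_0\mathcal E)^{1/2}dW.$$

Let $\mathcal E=\omega v/2$ for a constant frequency $\omega>0$, and cut the closure off outside a neighborhood of the range of $\theta_0$. Use local linear fits with a symmetric kernel, and take $q=0$.

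An error $e$ in $\hat v$ changes $2b$ by $C_0\omega e/2$, whereas an error in $\hat m$ has no instantaneous first-order effect on $v$. Hence, as $t\to0$, the entry of (4) for $v$ is

$$\frac12\Big(\int y^2K\Big)\Big\{v_t''(x)+\frac{C_0\omega t}2v_0''(x)+o(t)\Big\}.$$

The first term in braces is the one found by RWHH. The second is caused by feedback.

### 3.2 Feeding Back a Second Derivative

Now let $\mathcal E$ be a smooth positive function of $x$, $v(x)$, and $v''(x_0)$, again with a cutoff. This is a periodic analog of the turbulence example of RWHH. Take $q=2$ and, as they did, use local cubic fits for $v''$.

Condition (5) becomes $\gamma<3/16$. With $h$ a constant multiple of $n^{-1/9}$, the estimate of $v_t''(x_0)$ is asymptotically normal at the rate $n^{-2/9}$. Its asymptotic variance is

$$\frac{\int K_2^2}{nh^5\rho_t(x_0)}\operatorname{var}\big[\{U_t-m_t(x_0)\}^2\mid X_t=x_0\big],$$

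just as for independent data.

## APPENDIX: PROOFS OF THEOREMS

### A.1 The Transition Operator

In this subsection, $c$ is any deterministic field with $b\ge b_0$ whose $x$-derivatives of all orders are continuous on $[0,T]\times\mathbb T^d$. Let $P_{s,t}$ be the transition operator of (1). Write $\tau=t-s$ and $z=(x,u)$, and define the volume-preserving maps

$$\Phi_yz=(x+\tau u+\tau^{3/2}y_1,\ u+\tau^{1/2}y_2).$$

Bounds with this scaling are well known (e.g., Delarue and Menozzi 2010). We prove the version that we need.

**Lemma 1.** *We have $P_{s,t}\varphi(z)=\int\varphi(\Phi_yz)\,\mathfrak p_{s,t}(z,y)\,dy$. For all $\alpha,\alpha'$, and $A>0$ there is a $C$, independent of $s<t$, such that*

$$|\partial_z^\alpha\partial_y^{\alpha'}\mathfrak p_{s,t}(z,y)|\le Ce^{C|u|-A|y|}. \tag{A.1}$$

*Proof.* Lift $X$ to $\mathbb R^d$. We may replace $u$ in the drift of $U$ by a smooth truncation, so that the coefficients have bounded derivatives and the solution is smooth in $z$ and in the Malliavin sense (Nualart 2006, sec. 2.2). The bounds that follow do not depend on the truncation, which is then removed by the Arzelà–Ascoli theorem.

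Start at $Z_s=z$, and define $Y$ by $Z_t=\Phi_Yz$. Thus

$$Y_1=\tau^{-3/2}\int_s^t(t-s')\,dU_{s'},\qquad Y_2=\tau^{-1/2}\int_s^tdU_{s'} .$$

Call a random variable *moderate* if each of its moments is at most $Ce^{C|u|}$, uniformly in $s,t$. Because $b$ is bounded, Gronwall's inequality bounds $|Y|+\sup|U|$ by $C(1+|u|)$ plus a uniformly sub-Gaussian variable. So $\exp(|Y|+\sup|U|)$ is moderate.

Derivatives of $Z$, in $z$ or in the Malliavin sense, solve linear equations. Their drift matrix is bounded by $C(1+|U|)$, their diffusion matrix is bounded, and their forcing involves only lower derivatives. Apply Itô's formula to an even power of the solution times $\exp\{-C'\int(1+|U|)\}$, and then Hölder's inequality. By induction, all these derivatives are moderate. The formulas for $Y$ show that $\partial_z^\alpha Y$ and the Hilbert norms of all its Malliavin derivatives are moderate too.

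The Malliavin derivative of $Y$ at time $t-l\tau$ is $(2b/\tau)^{1/2}(l(I+E_1),\,I+E_2)$, where $l^{-1/2}E_1$ and $l^{-1/2}E_2$ are moderate. For a unit vector $(w_1,w_2)$ and $0<\epsilon\le1$, the Malliavin covariance form is therefore at least

$$2b_0\int_0^\epsilon|l(I+E_1)'w_1+(I+E_2)'w_2|^2\,dl .$$

Put $Q=\epsilon(\epsilon^2|w_1|^2+|w_2|^2)\ge\epsilon^3$. With $E_1=E_2=0$, the integral is at least $c_1Q$. The terms containing $E_1,E_2$ have squared $L^2$ norm at most $Q\,\epsilon^{-1}\int_0^\epsilon(|E_1|^2+|E_2|^2)\,dl$, which is $Q\epsilon$ times a moderate variable. Hence the smallest eigenvalue is less than $c_2\epsilon^3$ with probability at most $C_je^{C_j|u|}\epsilon^j$, for every $j$. Its reciprocal is thus moderate.

Let $\Omega(y)=\exp\{A(1+|y|^2)^{1/2}\}$. Malliavin integration by parts (Nualart 2006, prop. 2.1.4) now gives, for every $j$,

$$|\partial_z^\alpha E\{\Omega(Y)e^{iw\cdot Y}\}|\le Ce^{C|u|}(1+|w|)^{-j}.$$

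Fourier inversion yields (A.1) for the density of $Y$. ∎

Put $\ell=h^{1/3}$. For $r\in\{1,2,\infty\}$ and $A>0$, define

$$\|\varphi\|_{r,k,A}=\sum_{|\alpha|\le k}\ell^{3|\alpha_x|+|\alpha_u|}\|e^{-A|u|}\partial^\alpha\varphi\|_{L^r},\qquad |F|_{k,A}=\max_{|\alpha|\le k}\sup e^{A|u|}|\partial^\alpha F| .$$

The first norms are used for test functions and the second for densities.

**Lemma 2.** *For all $k$ and $A$ there are $A'$ and $C$, independent of $s$, $t$, and $h\le1$, such that for $j=0,1,2$,*

$$\|\nabla_u^jP_{s,t}\varphi\|_{r,k,A'}\le C(\tau+\ell^2)^{-j/2}\|\varphi\|_{r,k+2,A}, \tag{A.2}$$

$$\|\nabla_u^jP_{s,t}\varphi\|_{2,k,A'}\le C\tau^{-j/2-d}\|\varphi\|_{1,0,A}\qquad(\tau\ge\ell^2), \tag{A.3}$$

$$|P_{s,t}^*F|_{k,A}\le C|F|_{k,A'},\qquad |P_{s,t}^*D^*F|_{k,A}\le C\tau^{-1}|F|_{k,A'}. \tag{A.4}$$

*Proof.* Acting on $\varphi(\Phi_yz)$, we have $\nabla_x=\tau^{-3/2}\nabla_{y_1}$ and $\nabla_u=\tau^{-1/2}(\nabla_{y_1}+\nabla_{y_2})$. If $\tau\ge\ell^2$, integrate by parts in $y$, so that no derivative falls on $\varphi$. If $\tau<\ell^2$, use instead $\nabla_u(\varphi\circ\Phi_y)=(\nabla_u\varphi+\tau\nabla_x\varphi)\circ\Phi_y$. In both cases (A.2) follows from (A.1) and Minkowski's inequality, because $\Phi_y$ preserves volume and changes $|u|$ by at most $T^{1/2}|y|$.

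Changing variables from $y$ to $\Phi_yz$ gives a bound from $L^1$ to $L^\infty$ with the extra factor $\tau^{-2d}$. Interpolating with the $L^1$ bound gives (A.3).

Finally, $P^*_{s,t}F(z)=\int F(\Phi_y^{-1}z)\,\mathfrak p_{s,t}(\Phi_y^{-1}z,y)\,dy$, which gives the first part of (A.4). The operator $\tau DP_{s,t}$ has the same form as $P_{s,t}$, with another kernel satisfying (A.1). This gives the second part. ∎

### A.2 Proof of Theorem 1

The route through Hölder and Schauder estimates follows Imbert and Mouhot (2021). We use two interior estimates for smooth solutions of

$$\partial_tf+u\cdot\nabla_xf=b\Delta_uf+\beta_1\cdot\nabla_uf+\beta_0f$$

on $\{-1<t\le0,\ |x|<1,\ |u|<1\}$, where the coefficients are bounded and $b=b(t,x)\ge b_0$.

1. On a smaller cylinder, $f$ is Hölder continuous, with norm at most $C\sup|f|$. The exponent and $C$ depend only on $d$ and the coefficient bounds (Golse, Imbert, Mouhot, and Vasseur 2019).
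2. If the coefficients are also Hölder continuous in $(x,u)$, uniformly in $t$, then $|\nabla_uf|+|\nabla_u^2f|\le C\sup|f|$ on a smaller cylinder. Now $C$ also depends on the Hölder exponent and norms, but no regularity in $t$ is needed (Dong and Yastrzhembskiy 2024).

*Linear bounds.* Let $c$ be a field as in Section A.1 that obeys the bounds on the values of $\mathcal C$, and let $f^c$ be the density of (1). It solves the preceding equation with $\beta_1=-(a+\Lambda u)$ and $\beta_0=-\operatorname{tr}\Lambda$. By the Feynman–Kac formula,

$$f_t^c(z)=E\Big\{f_0(\check Z_t)\exp\Big(-\int\operatorname{tr}\Lambda\Big)\Big\},$$

where $\check Z$ starts at $z$ and has time-reversed coefficients and drifts of opposite sign.

For a sub-Gaussian variable $M$, we have $|u|\le C(1+|\check U_t|+M)$ and $\sup|\check U|\le C(1+|u|+M)$. The first inequality gives $|f^c_t|_{0,A}\le C|f_0|_{0,A'}$. The second, with Jensen's inequality, gives $f^c_t\ge C^{-1}e^{-C|u|^2}$, so $\rho$ is bounded below. These *order-zero bounds* do not involve derivatives of $c$.

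Differentiate the formula, and bound the derivatives of the flow as in Lemma 1. This gives (i) and (ii) below, and Duhamel's formula gives (iii).

(i) If $\sup_s\|c_s\|_{C^1}\le M_1$, then each $|f^c_t|_{1,A}$ is bounded in terms of $M_1$. For $t\le t_0(M_1)$, the Jacobian has $L^2$ norm at most $Ce^{|u|}$, and so $|f_t^c|_{1,1}\le C$, with $C$ independent of $M_1$.

(ii) For $j\ge2$, $|f_t^c|_{j,A}^2\le C(1+\int_0^t\|c_s\|_{C^j}^2\,ds)$, where $C$ depends on $c$ only through $\sup_s\|c_s\|_{C^{j-1}}$. The reason is that $j$th derivatives of $c$ enter the $j$th variational equation linearly, as forcing.

(iii) $|f^c_t-f^{\bar c}_t|_{q,1}\le C\int_0^t\|c_s-\bar c_s\|_{C^q}\,ds$, where $C$ depends on bounds for the derivatives of the two fields.

*Local existence.* Iterate the map that sends $c$ to the right side of (2) computed from $f^c$. Whatever the value of $\vartheta$, the new field has $C^j$ norm at most $C(1+|f_t^c|_{j,1})$, where $C$ depends only on bounds of lower order. By (i), the iterates stay in a ball of $C^1$ on some interval $[0,t_0]$. By (ii), Gronwall's inequality, and induction on $j$, they are bounded there in every $C^j$. By (iii), they converge to a solution.

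The construction can be restarted, because it uses only the lower bound and finiteness of the norms $|f|_{j,A}$. The steps have length bounded below while $\|c_t\|_{C^1}$ stays bounded. It remains to bound that norm.

*Continuation.* Let $t\ge t_0/2$, and fix $(x,u)$. Use the coordinates

$$(s,y_1,y_2)\mapsto(t+\epsilon^2s,\ x+\epsilon^2su+\epsilon^3y_1,\ u+\epsilon y_2),$$

with $\epsilon$ a small multiple of $(1+|u|)^{-1}$. The rescaled equation has bounded coefficients. Undoing the scaling costs only powers of $1+|u|$, which the order-zero bounds absorb.

Estimate 1 therefore shows that $\theta_t$, and hence $c_t$, is uniformly Hölder continuous in $x$. Estimate 2 then bounds $|\nabla_uf_t|_{0,A}+|\nabla_u^2f_t|_{0,A}$ for every $A$. Now $\partial_xf$ solves the equation for $f$ with source $D^*\{(\partial_xc)f\}$. By the order-zero bound,

$$\|c_t\|_{C^1}\le C(1+|\nabla_xf_t|_{0,1})\le C\Big(1+\int_0^t\|c_s\|_{C^1}\,ds\Big).$$

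Gronwall's inequality gives the required bound. Lipschitz continuity in $t$ follows from the equation for $f$. ∎

### A.3 Proof of Theorem 2

Now $P_{s,t}$ belongs to the solution in Theorem 1. By (A.4), every $|f_t|_{k,A}$ is bounded. Let $\mu_t$ be the empirical distribution of the particles, and put

$$\eta_t=\mu_t-f_t,\qquad\tilde c_t=\hat c_t-c_t,\qquad e_t^\nu=\hat\theta_t^\nu-\partial^\nu\theta_t,\qquad\|e\|=\|e^0\|_{C^q}+\sum_{|\nu|\le q}\|e^\nu\|_\infty .$$

Write $V\prec a$, or $V=O_\prec(a)$, if for all $\epsilon,M>0$ we have $\Pr(|V|>n^\epsilon a)\le n^{-M}$ for large $n$. Define

$$\delta_0=h^{p+1-q}+(nh^{d+2q})^{-1/2},\quad\delta=n^{\epsilon_0}\delta_0,\quad\kappa=(n\ell^{4d})^{-1/2},\quad\lambda=\delta+h^{-q}\kappa .$$

By (5), $\delta_0$ and $h^{-q}\kappa$ are bounded by negative powers of $n$. Choose $\epsilon_0>0$ so small that $\lambda\le n^{-2\epsilon_0}$. Then $\delta\lambda\le n^{-\epsilon_0}\delta_0$.

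**A stopping time.** Let $G_t(x)$ be $\hat G(x)$ with $f_t$ in place of $\mu_t$. Its eigenvalues are at least $2c_0$ for some $c_0>0$. Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R^{2d}$ that is positive on $[-1,1]^{2d}$. Let $\chi_z$ be this density centered at $z$ and scaled by $\ell^3$ in position and $\ell$ in velocity. Let $\sigma$ be the first time in $[0,T]$ at which one of

$$\min_x\lambda_{\min}\{\hat G_t(x)\}>c_0,\qquad\sup_z\langle\mu_t,\chi_z\rangle<1+\sup f,\qquad\|e_t\|<\delta \tag{A.5}$$

fails, with $\sigma=T$ if none does. The first inequality implies $\max_i|\Delta_i|\le C(nh^d)^{-1}$, so the simulation is defined up to $\sigma$. Unless stated otherwise, bounds written with $\prec$ hold for the supremum over $x$ and $t\le\sigma$.

Because $\mathcal C$ is bounded, $\sup_{t\le\sigma}|U_{i,t}|$ is uniformly sub-Gaussian. Outside an event of probability smaller than any power of $n$, all speeds are therefore at most $(\log n)^{2/3}$. In particular, $\max_ie^{A|U_{i,t}|}\prec1$ for every $A$. The paths also have Hölder-$1/3$ constants $\prec1$.

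We use the following consequence of the Landau–Kolmogorov interpolation inequality. If $n^{-C}\le a\le1$, then

$$F\prec a\ \text{ and }\ h^j\nabla^jF\prec1\text{ for all }j\quad\Longrightarrow\quad h^j\nabla^jF\prec a\text{ for all }j. \tag{A.6}$$

For $t<\sigma$, the formulas for the estimators and (A.5) give $h^j\nabla^j\hat\theta^0_t\prec1$ for all $j$, and also $\|\tilde c_t\|_{C^q}\le C\delta$. Applying (A.6) to $h^q\nabla^q\tilde c_t$ gives

$$\nabla^j\tilde c_t\prec\delta\,\omega_j\quad(t<\sigma),\qquad\text{where }\omega_j=h^{-(j-q)_+}. \tag{A.7}$$

**The sampling noise.** For a path $\Psi$ of distributions, define

$$\langle(\mathcal K\Psi)_t,\varphi\rangle=\int_0^t\langle\Psi_s,\ \tilde c_s\cdot DP_{s,t}\varphi\rangle\,ds,\qquad\Xi=\eta-\mathcal K\mu .$$

These definitions are pathwise, so they apply to random test functions as well. For deterministic $F_s(z)$, put

$$I_t(F)=\langle\eta_0,F_0\rangle+\frac1n\sum_i\int_0^{t\wedge\sigma}\{2\hat b_s(X_{i,s})\}^{1/2}\nabla_uF_s(Z_{i,s})\cdot dW_{i,s}.$$

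Apply Itô's formula to $P_{s,t}\varphi(Z_{i,s})$, and then the stochastic Fubini theorem. For deterministic $\varphi$ and $\varphi_s$, this gives on $\{t\le\sigma\}$

$$\langle\Xi_t,\varphi\rangle+\int_0^t\langle\Xi_s,\varphi_s\rangle\,ds=I_t(F),\qquad F_s=P_{s,t}\varphi+\int_s^tP_{s,s'}\varphi_{s'}\,ds'. \tag{A.8}$$

Write $\Psi=O_w(a)$ if there is a $k$ such that, for every $A$,

$$\sup_{t\le\sigma}\sup_\varphi|\langle\Psi_t,\varphi\rangle|/\|\varphi\|_{1,k,A}\prec a .$$

**Lemma 3.** *For each $A$, and each deterministic $t$ and $F$,*

$$I_t(F)\prec n^{-1/2}\Big(\|F_0\|_{2,2d,A}^2+\int_0^t\|\nabla_uF_s\|^2_{2,2d,A}\,ds\Big)^{1/2}, \tag{A.9}$$

*with probability bounds that do not depend on $t$ or $F$. Moreover, $\Xi=O_w(\kappa)$, and for every $j$,*

$$h^j\nabla_x^j\langle\Xi_t,H_x\xi_t\rangle\prec(nh^d)^{-1/2}. \tag{A.10}$$

*Proof.* Tile the state space by cells with sides of order $\ell^3$ in position and $\ell$ in velocity. Before $\sigma$, each cell has $\mu_s$-mass $O(\ell^{4d})$. Sobolev's inequality on each cell and the bound on speeds give $\langle\mu_s,g^2\rangle\prec\|g\|_{2,2d,A}^2$, simultaneously for all $g$. This bounds the quadratic variation in $I_t(F)$, and the exponential martingale inequality bounds the stochastic integral.

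For the initial term, truncate at speed $(\log n)^{2/3}$. By Condition 2, this has a negligible effect on the mean. The truncated summands have variance $O(\|F_0\|_{2,0,A}^2)$ and size $\prec\ell^{-2d}\|F_0\|_{2,2d,A}$. Because $\kappa\le1$, Bernstein's inequality completes the proof of (A.9).

By (A.2), (A.8), and (A.9), for each fixed $t$ and $\varphi$,

$$1\{t\le\sigma\}\langle\Xi_t,\varphi\rangle\prec n^{-1/2}\|\varphi\|_{2,2d+2,A}. \tag{A.11}$$

There is also a crude pathwise bound. By the definition of $\Xi$, (A.2), and $\partial_tP_{s,t}=P_{s,t}L_t$, both $|\langle\Xi_t,\varphi\rangle|$ and its Hölder-$1/3$ constant in $t$ are $\prec n^C\|\varphi\|_{\infty,4,A}$. This holds simultaneously in $\varphi$, for every $A$. A union bound over a grid of polynomial size in $(t,x)$ now turns (A.11) into (A.10).

For the remaining claim, let $Q=(1-\ell^6\Delta_x-\ell^2\Delta_u)^{k}$, with $k$ large and fixed. Let $J_z$ be its fundamental solution centered at $z=(x,u)$. This is a rescaled, periodized Bessel kernel, and $\|J_z\|_{2,2d+2,A}\le C\ell^{-2d}e^{-A|u|}$. The same grid argument gives

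$$\sup_ze^{A|u|}|\langle\Xi_t,J_z\rangle|\prec\kappa ,$$

where the range $|u|>(\log n)^2$ is covered by the crude bound with $A+1$ in place of $A$. Since $\varphi=\int J_z\,Q\varphi(z)\,dz$, we obtain $\Xi=O_w(\kappa)$. ∎

The next lemma is the main step. It splits $\eta$ into a smooth response to the feedback and a rough part that the feedback barely changes.

**Lemma 4.** *We can write $\eta=w+\zeta$, where for all $j$ and $A$,*

$$|w_t|_{j,A}\prec\delta\omega_j,\qquad|w_t-(\mathcal Kf)_t|_{j,A}\prec\delta^2\omega_j,\qquad\zeta-\Xi=O_w(\delta\kappa).$$

*In particular, $\zeta=O_w(\kappa)$ and $\eta=O_w(\delta+\kappa)$.*

*Proof.* By (A.2) and (A.7), simultaneously in $\varphi$,

$$\|\tilde c_s\cdot DP_{s,t}\varphi\|_{1,k,A'}\prec\delta(\tau+\ell^2)^{-1}\|\varphi\|_{1,k+2,A}.$$

Integration in $s$ costs only a logarithm. Hence $\Psi=O_w(a)$ implies $\mathcal K\Psi=O_w(\delta a)$.

Next suppose that $|F_t|_{j,A}\prec a\omega_j$ for all $j$ and $A$. We have $\omega_i\omega_j\le\omega_{i+j}$ and $\omega_{j+2}\le h^{-2}\omega_j$. The two parts of (A.4) therefore give

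$$|P_{s,t}^*D^*(\tilde c_sF_s)|_{j,A}\prec\delta a\,\omega_j\min(\tau^{-1},h^{-2}).$$

Hence $|(\mathcal KF)_t|_{j,A}\prec\delta a\,\omega_j$.

Iterating $\eta=\Xi+\mathcal Kf+\mathcal K\eta$ a fixed number $J$ of times gives $\eta=w+\zeta$, with

$$w=\sum_{j=1}^J\mathcal K^jf,\qquad\zeta=\sum_{j=0}^{J-1}\mathcal K^j\Xi+\mathcal K^J\eta .$$

Sobolev's inequality gives $\eta=O_w(\ell^{-4d})$. Take $J$ so large that $\delta^{J-1}\ell^{-4d}\le\kappa$. ∎

**The estimators.** Let $S_t^\nu$ be the smoother $\hat S^\nu$ with $f_t$ in place of $\mu_t$:

$$S_t^\nu F(x)=\nu!\,h^{-|\nu|}\mathbf e_\nu'G_t(x)^{-1}\int K(y)\pi(y)(\rho_tF)(x+hy)\,dy .$$

It reproduces derivatives of polynomials of degree $p$. By this formula and Taylor's theorem, $S_t=(S_t^\nu)_{|\nu|\le q}$ satisfies $\|S_tF\|\le C\|F\|_{C^q}$. Also, $S_tF\to(\partial^\nu F)_\nu$ in the norm $\|\cdot\|$ for each $F\in C^q$. Define the bias and the noise by

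$$\mathcal B_t^\nu=S_t^\nu\theta_t-\partial^\nu\theta_t,\qquad\mathcal N_t^\nu(x)=\langle\Xi_t,\varphi_{t,x}^\nu\rangle,\qquad\varphi^\nu_{t,x}=\nu!\,h^{-|\nu|}\mathbf e_\nu'G_t(x)^{-1}H_x\,\xi_t .$$

Then $\|\mathcal B_t\|\le C\delta_0$, and $\|\mathcal N_t\|\prec\delta_0$ by (A.10).

By Duhamel's formula, $(\mathcal Ae)_t=\int_0^t\mathcal A_{s,t}e_s\,ds$, where

$$\mathcal A_{s,t}e=\rho_t^{-1}\int\xi_t\,P^*_{s,t}D^*\{(\dot{\mathcal C}_se)f_s\}\,du .$$

Here $D^*$ differentiates only in $u$, so no derivative falls on $e$. The first part of (A.4) thus gives

$$\|\mathcal A_{s,t}e\|_{C^q}\le C\|e\|. \tag{A.12}$$

In particular, (4) has a unique bounded solution.

**Lemma 5.** *In the norm $\|\cdot\|$, uniformly in $t\le\sigma$,*

$$e_t=\mathcal B_t+\mathcal N_t+S_t(\mathcal Ae)_t+O_\prec(\delta\lambda). \tag{A.13}$$

*Proof.* We drop the index $t$. By Lemma 4, $\hat G-G\prec\delta+\kappa$, so the estimators are defined, also at $t=\sigma$. Let $\bar\theta=(\bar m,\bar v)$ and $\bar\xi$ be computed from $\bar f=f+w$ in the way that $\theta$ and $\xi$ are computed from $f$. With $\bar\rho=\int\bar f\,du$,

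$$\bar\theta-\theta=\bar\rho^{-1}\int\xi w\,du-\big(0,\ (\bar m-m)(\bar m-m)'\big).$$

Before $\sigma$, we have $\tilde c=\dot{\mathcal C}e+O(\delta^2)$ in $C^q$. Lemma 4 and the argument for (A.12) therefore give

$$\nabla^j(\bar\theta-\theta)\prec\delta\omega_j,\qquad\|\bar\theta-\theta-\mathcal Ae\|_{C^q}\prec\delta^2. \tag{A.14}$$

Consider first the ideal responses $(u,(u-\bar m)(u-\bar m)')=\bar\theta+\bar\xi$.

To smooth $\bar\theta$, subtract the Taylor polynomial at $x$ of degree $p$ for $\theta$, and that of degree $q-1$ for $\bar\theta-\theta$ (none if $q=0$). The smoothers $\hat S^\nu$ and $S^\nu$ agree on these polynomials. The remainder times $H_x$ has all norms $\|\cdot\|_{1,k,A}\prec h^q\delta$. Since $\eta=O_w(\delta+\kappa)$,

$$h^{|\nu|}(\hat S^\nu[\bar\theta]-S^\nu\bar\theta)\prec h^q\delta(\delta+\kappa).$$

To smooth $\bar\xi$, use $\int\bar\xi\bar f\,du=0$, (A.14), and Lemma 4:

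$$\langle\mu,H_x\bar\xi\rangle=\langle\zeta,H_x\bar\xi\rangle=\langle\Xi,H_x\xi\rangle+O_\prec(\delta\kappa).$$

Now replace $\hat G$ by $G$, using (A.10) and $(nh^d)^{-1/2}\le h^q\delta$. Altogether,

$$\hat S^\nu[\bar\theta+\bar\xi]=S^\nu\bar\theta+\mathcal N^\nu+O_\prec(h^{q-|\nu|}\delta\lambda). \tag{A.15}$$

The first component on the left is $\hat m^\nu$. Hence $g=\hat m^0-\bar m\prec h^q\delta$, and (A.6) gives $h^j\nabla^jg\prec h^q\delta$ for all $j$. The residuals are $R=(u-\bar m)-g$, so the actual responses for $v$ differ from the ideal ones in three ways:

- The cross terms contribute $\langle\mu,H_x(u-\bar m)g'\rangle=\langle\zeta,H_x(u-\bar m)g'\rangle\prec\kappa h^q\delta$.
- The term $gg'$ contributes $O_\prec\{(h^q\delta)^2\}$.
- Division by $1+\Delta$ contributes $O_\prec\{(nh^d)^{-1}\}$.

Each is $\prec h^q\delta\lambda$, so (A.15) holds with $\hat\theta^\nu$ on the left. For $\nu=0$, the functions $\hat\theta^0$, $S^0\bar\theta$, and $\mathcal N^0$ all have $j$th derivatives $\prec h^{-j}$. By (A.6), the remainder is then $\prec\delta\lambda$ in $C^q$. Substituting (A.14) proves (A.13). ∎

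**Proof of (a).** By (A.12) and (A.13),

$$\|e_t\|\le O_\prec(\delta_0)+C\int_0^t\|e_s\|\,ds ,$$

with $C$ independent of $n$. Gronwall's inequality gives $\|e_t\|\prec\delta_0=n^{-\epsilon_0}\delta$. By Lemma 4, both $\hat G-G$ and $\sup_z|\langle\eta_t,\chi_z\rangle|$ are $\prec\delta+\kappa$.

So, outside an event of probability smaller than any power of $n$, all inequalities in (A.5) hold at $t=\sigma$. This includes the case $\sigma=0$. By continuity, none of them fails on $[0,T]$, and (a) follows.

**Proof of (b).** The Volterra operator $S\mathcal A$ has a deterministic resolvent kernel $\mathcal R_{s,t}$. By (A.12), it is bounded in the norm $\|\cdot\|$, uniformly in $n$. Solving (A.13) gives

$$e_t=\{(I-S\mathcal A)^{-1}\mathcal B\}_t+\int_0^t\mathcal R_{s,t}\mathcal N_s\,ds+\mathcal N_t+O_\prec(\delta\lambda). \tag{A.16}$$

The remainder is $o_P(\delta_0)$. We take the other three terms in turn.

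*The bias.* By Taylor's theorem, $h^{q-p-1}\mathcal B_t\to(B_t^\nu1\{|\nu|=q\})_\nu$ in the norm $\|\cdot\|$, uniformly in $t$. The operators $S_t$ converge strongly, and the Neumann series of $(I-S\mathcal A)^{-1}$ is dominated by an exponential series. Passing to the limit term by term shows that the first term in (A.16) is $h^{p+1-q}\{\Gamma_t+o(1)\}$.

*Past noise.* Fix an entry of $(\mathcal R_{s,t}e)^\nu(x)$. It is a bounded linear functional of $e$. Hence it is a sum of integrals of the $e^\alpha$ and $\partial^\alpha e^0$, $|\alpha|\le q$, against deterministic signed measures of bounded mass. Applied to $\mathcal N_s$, it equals $\langle\Xi_s,\varphi_s\rangle$ for a deterministic $\varphi_s$. By Minkowski's inequality,

$$\|\varphi_s\|_{1,k,1}\le C_kh^{-q},\qquad\|\varphi_s\|_{2,k,1}\le C_kh^{-q-d/2}.$$

Let $F$ be as in (A.8), with $\varphi=0$. Use (A.2) for time lags below $h^{1/2}$ and (A.3) for longer lags. For a suitable $A$,

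$$\|F_s\|_{2,2d,A}+\|\nabla_uF_s\|_{2,2d,A}\le Ch^{-q}\int_0^T\tau^{-1/2}\min(h^{-d/2},\tau^{-d})\,d\tau\le Ch^{-q-d/2+1/4}.$$

By (A.9), this entry of the second term in (A.16) is $\prec h^{1/4}(nh^{d+2q})^{-1/2}$, which is negligible.

*Present noise.* Let $\varphi$ be a fixed linear combination of the entries of $\varphi^\nu_{t,x}$, and let $F_s=P_{s,t}\varphi$, so that $\langle\Xi_t,\varphi\rangle=I_t(F)$. Because $t>0$, (A.3) and the proof of (A.9) show that the initial term is $\prec n^{-1/2}h^{-q}$, which is negligible.

The rest is the terminal value of a continuous martingale. On $\{\sigma=T\}$, its quadratic variation multiplied by $nh^{d+2q}$ is

$$h^{d+2q}\int_0^t\langle\mu_s,\,2\hat b_s|\nabla_uF_s|^2\rangle\,ds .$$

By (A.2), for each $k$ and a suitable $A$,

$$\big\||\nabla_uF_s|^2\big\|_{1,k,A}\le Ch^{-d-2q}(\tau+\ell^2)^{-1}.$$

Lemma 4 therefore lets us replace $\hat b$ by $b$ and $\mu$ by $f$, at a cost of $O_\prec(\delta+\kappa)$. Itô's formula for the exact model gives

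$$\int_0^t\langle f_s,2b_s|\nabla_uF_s|^2\rangle\,ds=\langle f_t,\varphi^2\rangle-\langle f_0,F_0^2\rangle .$$

The last term is $O(h^{-2q})$ by (A.3). A change of variables shows that $h^{d+2q}\langle f_t,\varphi^2\rangle$ tends to the quadratic form of (6).

The normalized quadratic variation thus converges in probability to that constant. The central limit theorem for continuous martingales and the Cramér–Wold device complete the proof. ∎

### A.4 Proof of Theorem 3

Under (7), both $h^{p+1}$ and $\kappa(nh^d)^{-1/2}=n^{-1}h^{-7d/6}$ are smaller than $n^{-1/2}$ by a power of $n$. For small $\epsilon_0$, so is $\delta\lambda$.

Let $[\cdot,\cdot]$ be the inner product of $L^2([0,t]\times\mathbb T^d)$, and put

$$g_s^0=(\partial_\theta\mathcal C)'\int f_s\,DP_{s,t}\varphi\,du .$$

Then $\langle(\mathcal Kf)_t,\varphi\rangle=[e,g^0]+O_\prec(\delta^2)$. By Lemma 4 and (A.13),

$$\langle\eta_t,\varphi\rangle=\langle\Xi_t,\varphi\rangle+[\mathcal N,g^h]+o_P(n^{-1/2}),\qquad g^h=(I-\mathcal A^*S^*)^{-1}g^0 .$$

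The adjoints are

$$\mathcal A_{s,s'}^*g=(\partial_\theta\mathcal C)'\int f_s\,DP_{s,s'}(g\cdot\xi_{s'}/\rho_{s'})\,du,$$

$$S_s^*g(x)=\rho_s(x)\int\mathbf e_0'G_s(x-hy)^{-1}\pi(y)K(y)g(x-hy)\,dy .$$

Both are uniformly bounded on every $C^k$. For the first, this follows from Lemma 1 after integrating by parts in $u$. Also, $\|S_s^*g-g\|_{C^k}\le Ch\|g\|_{C^{k+1}}$.

Let $g=(I-\mathcal A^*)^{-1}g^0$, so that $\psi=g/\rho$ is the solution of (8). By Gronwall's inequality, $S^*g^h-g=O(h)$ in every $C^k$. The definition of $\mathcal N$ gives

$$[\mathcal N,g^h]=\int_0^t\langle\Xi_s,\ \xi_s\cdot S_s^*g_s^h/\rho_s\rangle\,ds .$$

By (A.8) and (A.9), replacing $S^*g^h$ by $g$ changes this by $O_\prec(hn^{-1/2})$. Hence

$$n^{1/2}\langle\eta_t,\varphi\rangle=n^{1/2}I_t(F)+o_P(1),$$

where $F$ is given by (8) and does not depend on $n$.

The initial term of $n^{1/2}I_t(F)$ is asymptotically normal, with variance $\operatorname{var}F_0(Z_0)$. By Lemma 4, the quadratic variation of the martingale term converges in probability to $\int_0^t\langle f_s,2b_s|\nabla_uF_s|^2\rangle\,ds$. The martingale central limit theorem holds conditionally on the initial particles, so the two limits are independent. Finally, Itô's formula for the exact model gives

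$$\varphi(Z_t)+\int_0^t\psi_s\cdot\xi_s\,ds=F_0(Z_0)+\int_0^t(2b_s)^{1/2}\nabla_uF_s\cdot dW_s .$$

The sum of the two variances is therefore the variance stated in the theorem. ∎
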